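# Adversarial Directions Determine Transferable Features, in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang et al. (2021) connect the transfer of adversarial examples between two models to the loss of fine-tuning one model on the other's task. Their metric $\alpha_1$ measures how strongly an attack transfers, and they show that it is not enough by itself. We prove that it is enough when knowledge is extracted from the source model's attacks instead of its outputs. For Gaussian data, every attack determines finitely many features that predict every 1-Lipschitz scalar target, through an affine head, with squared loss at most $1-\alpha_1^2+\rho$. Their number depends on the tolerance $\rho$, but not on the input dimension or the source model. The result extends to vector-valued targets, several attacks per input, and Lipschitz images of Gaussian data. If the leading term may be multiplied by a fixed factor above one, the optimal number of features is $2^{\Theta(1/\rho)}$. Under perfect transfer, the optimal loss with $N$ labels is $\Theta(1/\log N)$. The proof rests on a new Gaussian inequality: a map whose Jacobian is nearly of low rank at each point has a covariance matrix that is nearly of low rank.

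## 1 Introduction

Transfer learning reuses a source model by fitting a small head on its outputs. It saves labels when the target task is close to the span of a few source features. Adversarial examples give a second way of comparing models, since perturbations computed for one model often affect another (Tramèr et al., 2017; Demontis et al., 2019).

Liang et al. (2021) link the two phenomena. Their exact formula uses all $n$ singular directions of a Jacobian, and it uses both the size and the direction of the resulting output deviations. The size of the deviation under a single attack, recorded by $\alpha_1$, is much easier to measure. However, they give an example with $\alpha_1=1$ in which fine-tuning fails.

That example shows that the *outputs* of the source can lose information about the target. It leaves open whether the *attacks* retain it. We therefore ask:

> *Does an attack determine a small set of features that serves every target to which it transfers? How many features are needed?*

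The difficulty is that the attack direction changes with the input. As the input varies it can explore all of $\mathbb R^n$, with no continuity at all.

**Technical Contributions.**

- We prove that any $k$ attack directions per input determine a dimension-free number of features. The loss of any target on these features is bounded by the part of its gradient that the attacks miss, with constant arbitrarily close to one, plus a small tolerance (Theorem 3.1). The source model and the attack algorithm are arbitrary.
- We prove the underlying Gaussian inequality, which passes from the pointwise rank of a Jacobian to the global dimension of a map (Theorem 3.2).
- We deduce a dimension-free label complexity, and a bound with no tolerance term for polynomial targets.
- We give examples showing that the leading constant, the exponential number of features, and the label complexity are optimal (Theorem 4.1).

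**Related Work.** Ilyas et al. (2019) argue that adversarial perturbations reflect predictive features shared between models. Recent work shows that orthogonally related representations share optimal attacks (arXiv:2510.11709), and compares transferability with representation similarity empirically (arXiv:2612.15845). Our main theorem goes from shared attacks to shared features.

The closest mathematical results concern gradient-based dimension reduction. When the retained directions are the same at every input, the Gaussian Poincaré inequality bounds the approximation error by the discarded gradient energy (Constantine et al., 2014; Zahm et al., 2020). Bigoni et al. (2022, Proposition 2.9) allow the directions to vary, as gradients of a full-rank feature map. Their bound is multiplied by the worst Poincaré constant of the data conditioned on a level set. Nouy and Pasco (2025) point out that this constant is infinite for disconnected level sets and that no general way to control it is known. Verdière et al. (2025) address the problem by using coordinates of diffeomorphisms. We need no assumption on level sets, and our directions need not come from a feature map. In exchange we use more features and allow a tolerance term, and both are necessary.

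Our features are low eigenfunctions of a quadratic form. Nouy and Pasco (2025) minimize a related form, and HaoChen et al. (2021) use eigenfunctions in a similar way for contrastive learning. What is new here is a bound on the *number* of low eigenvalues that holds for every field of directions. The proof uses the convexity properties of matrix entropy (Lindblad, 1974; Chen and Tropp, 2014).

## 2 Attacks, Features, and Transferability

**Notation.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, Frobenius and nuclear norms, and $\preceq$ for the semidefinite order. Logarithms are natural, and $\gamma_p=N(0,I_p)$. Inputs $x\in\mathbb R^n$ have distribution $\mathcal D$. The Jacobian of $f$ is $\nabla f^\top$. For $H\succeq0$, put $\|M\|_H^2=\operatorname{tr}(M^\top HM)$ and $\|f\|_{\mathcal D,H}^2=\mathbb E\|f(x)\|_H^2$. For scalar functions we take $H=1$ and omit it.

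A *model* is a locally Lipschitz function that is differentiable $\mathcal D$-almost everywhere and whose value and Jacobian are square integrable. A *feature map* is any square-integrable $\Phi:\mathbb R^n\to\mathbb R^K$.

**Knowledge Transferability.** For a target model $f_T:\mathbb R^n\to\mathbb R^d$ with loss matrix $H_T\succeq0$, define
$$\mathcal L(\Phi,f_T)=\min_{g\text{ affine}}\|f_T-g\circ\Phi\|_{\mathcal D,H_T}^2 .$$
When $\Phi$ is a source model $f_S$, this is the squared function matching distance of Liang et al.

**Adversarial Attacks.** We work in their small-perturbation regime. The generalized attacks $\delta_f^{(1)}(x),\delta_f^{(2)}(x),\dots$ against a model $f$ with loss matrix $H$ are the unit right singular vectors of $H^{1/2}\nabla f(x)^\top$. They are listed by decreasing singular value and chosen measurably. The first is the usual attack. Our results allow any way of choosing directions.

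**Definition 1 (Rank-$k$ Attack).** A rank-$k$ attack is a measurable choice of orthonormal vectors $\delta^{(1)}(x),\dots,\delta^{(k)}(x)$ at each input. We write $\Pi(x)$ for the orthogonal projection onto their span.

**Adversarial Transferability.** The first metric of Liang et al. is the mean $\alpha_1^{f_S\to f_T}$ of
$$\alpha_1^{f_S\to f_T}(x)=\frac{\|\nabla f_T(x)^\top\delta^{(1)}_{f_S}(x)\|_{H_T}}{\|\nabla f_T(x)^\top\delta^{(1)}_{f_T}(x)\|_{H_T}},$$
with $0/0=0$. Their second metric, for scalar models with almost everywhere nonzero gradients, is $\alpha_2=|\mathbb E\operatorname{sign}\langle\nabla f_S,\nabla f_T\rangle|$.

**Definition 2 (Attack Residual).** The gradient energy of a target and its residual under a rank-$k$ attack are
$$\mathcal G(f_T)=\|\nabla f_T^\top\|_{\mathcal D,H_T}^2,\qquad
\mathcal R(f_T)=\mathcal G(f_T)-\sum_{i=1}^k\|\nabla f_T^\top\delta^{(i)}\|_{\mathcal D,H_T}^2 .$$

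Equivalently, $\mathcal R(f_T)=\|\nabla f_T^\top(I-\Pi)\|_{\mathcal D,H_T}^2$, so $0\le\mathcal R\le\mathcal G$. The residual uses only the sizes of the output deviations. For scalar targets, $\alpha_1$ controls it in either direction of transfer.

**Proposition 2.1.** *Let $f_T$ be scalar. For the rank-one attack $\delta^{(1)}_{f_S}$,*
$$\mathcal R(f_T)=\mathbb E\big[(1-\alpha_1^{f_S\to f_T}(x)^2)\|\nabla f_T(x)\|_2^2\big].$$
*If $f_S$ has $m\le n$ outputs, then for its first $m$ generalized attacks,*
$$\mathcal R(f_T)\le\mathbb E\big[(1-\alpha_1^{f_T\to f_S}(x)^2)\|\nabla f_T(x)\|_2^2\big].$$

The outputs of the source cannot serve as the features we seek, even with a nonlinear head and even when $\alpha_2=1$.

**Proposition 2.2.** *Let $\mathcal D=\gamma_n$, $f_S(x)=|x_1|$ and $f_T(x)=2|x_1|+x_1$. Then $\alpha_1=\alpha_2=1$ in both directions, but $\|f_T-g\circ f_S\|_{\mathcal D}^2\ge\mathcal G(f_T)/5$ for every measurable $g$.*

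**Problem of Interest.** Given $\mathcal D$ and an attack, we seek one feature map $\Phi$, chosen without seeing the target, such that $\mathcal L(\Phi,f_T)$ is controlled by $\mathcal R(f_T)$ for all targets. The number of features should not depend on $n$.

## 3 Theoretical Analysis

**Overview.** Subsection 3.1 states the main theorem. Subsection 3.2 presents the Gaussian inequality behind it. Subsection 3.3 gives consequences for learning and a converse. All proofs are in the supplementary material.

**Assumption 1.** $\mathcal D$ is the law of $\Gamma(z)$, where $z\sim\gamma_p$ and $\Gamma:\mathbb R^p\to\mathbb R^n$ is $L$-Lipschitz.

The latent dimension $p$ is arbitrary. The assumption covers Lipschitz generative models. It also covers densities $e^{-V}$ with $\nabla^2V\succeq L^{-2}I$ (Caffarelli, 2000).

### 3.1 Adversarial Transfer Yields Shared Features

**Theorem 3.1.** *Suppose Assumption 1 holds, and let $\eta,\rho\in(0,1]$. For every rank-$k$ attack there is a feature map $\Phi:\mathbb R^n\to\mathbb R^K$ with*
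$$K\le(120k/\eta)^{7/\rho}$$
*such that every target model, with any output dimension and any $H_T$, satisfies*
$$\mathcal L(\Phi,f_T)\le L^2\big[(1+\eta)\,\mathcal R(f_T)+\rho\,\mathcal G(f_T)\big].\tag{1}$$
*If $\mathcal D$ is a mixture of $M$ distributions satisfying Assumption 1, the same holds with at most $M$ times as many features.*

**Interpretation of Theorem 3.1.** With no features, the Poincaré inequality gives loss at most $L^2\mathcal G(f_T)$. The theorem removes from this bound almost all the gradient energy that the attack captures.

For example, take Gaussian data, one attack per input, and $\eta=\rho$. By Proposition 2.1 and Jensen's inequality, every 1-Lipschitz scalar target satisfies
$$\mathcal L(\Phi,f_T)\le1-\big(\alpha_1^{f_S\to f_T}\big)^2+2\rho .$$
Transfer need not be close to perfect, and $\alpha_2$ plays no role. The bound is informative when the target's gradient energy is comparable to its variance, as for robust targets.

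The features are the eigenfunctions, with eigenvalue below one, of the quadratic form on the right of (1); Lemma D.2 gives the precise construction. They vary little in directions orthogonal to the attack. Only $\mathcal D$ and the attack directions enter their definition.

### 3.2 Pointwise Low Rank Forces Global Low Dimension

To count these eigenfunctions, we stack $K$ orthonormal functions into one map. Its Jacobian splits into a part of rank at most $k$ along the attacks and a residual part. The next theorem says that the residual part must be large when $K$ is large.

**Theorem 3.2.** *Let $K\ge8$, $k\ge1$ and $\eta\in(0,1]$. Let $F:\mathbb R^p\to\mathbb R^K$ belong to the Sobolev space $W^{1,2}(\gamma_p)$ and satisfy $\mathbb E[FF^\top]=I/K$. Suppose $\nabla F^\top=A+B$ for measurable matrix fields with*
$$\mathbb E\|\nabla F\|_F^2\le\Lambda,\qquad\mathbb E\|A\|_*^2\le k\Lambda,\qquad\mathbb E\|B\|_F^2\le\Lambda .$$
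*Then*
$$1\le(1+\eta)\,\mathbb E\|B\|_F^2+\frac{7\log(120k/\eta)}{\log K}\,\Lambda .\tag{2}$$

**Interpretation of Theorem 3.2.** The matrix $\mathbb E[FF^\top]$ has von Neumann entropy $\log K$. Convexity of matrix entropy bounds this by the entropy of $F$ in a small Gaussian neighborhood, divided by the variance of that neighborhood. There $F$ is nearly affine. A unit of energy in $B$ can then contribute entropy $\log K$, whereas a unit in $A$ contributes only about $\log k$. Dividing by $\log K$ gives (2). The nonlinear terms are controlled by comparing successive scales, which avoids any assumption on second derivatives.

Applying Theorem 3.1 to a model $f$ and its own generalized attacks gives a statement about spectra. With $K$ as in that theorem,
$$\sum_{i>K}\lambda_i(\operatorname{Cov}f)\le L^2\,\mathbb E\Big[(1+\eta)\sum_{i>k}\sigma_i(\nabla f)^2+\rho\|\nabla f\|_F^2\Big],$$
because an affine head on $K$ features takes values in an affine subspace of dimension at most $K$. Here $\lambda_i$ and $\sigma_i$ are the decreasing eigenvalues and singular values. The singular values are truncated at each point, before averaging.

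### 3.3 Shared Attacks Reduce Label Complexity, and Shared Features Give Shared Attacks

The first two results below assume Assumption 1 and fix a rank-$k$ attack.

**Corollary 3.3.** *Let $\eta\in(0,1]$ and $N\ge(120k/\eta)^{14}$. Suppose a learner knows $\mathcal D$ and the attack, and receives $N$ independent pairs $(x,y)$ with $x\sim\mathcal D$, $|y|\le1$ and $\mathbb E[y\mid x]=f_T(x)$. It can output $\hat f$ with*
$$\mathbb E\|\hat f-f_T\|_{\mathcal D}^2\le L^2\Big[(1+\eta)\mathcal R(f_T)+\frac{14\log(120k/\eta)}{\log N}\,\mathcal G(f_T)\Big]+\frac1{\sqrt N}.$$

For linear classes of bounded roughness, the tolerance term disappears.

**Corollary 3.4.** *Let $\eta\in(0,1)$ and $q\ge1$. Let $\mathbb M$ be a linear space of scalar models with $L^2\mathcal G(h)\le q\|h\|_{\mathcal D}^2$ for all $h\in\mathbb M$. There is a map $\Phi$ with at most $(120k/\eta)^{7q/\eta}$ features such that*
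$$\mathcal L(\Phi,f_T)\le\frac{1+\eta}{1-\eta}\,L^2\,\mathcal R(f_T)\qquad\text{for all }f_T\in\mathbb M .$$

For $\mathcal D=\gamma_n$ and $L=1$, this applies to all polynomials of degree at most $q$.

A standard smoothing argument gives a dimension-free converse for smooth targets. Let $P_t$ be the Ornstein–Uhlenbeck semigroup.

**Proposition 3.5.** *Let $\mathcal D=\gamma_n$, let $\Phi$ have $K\le n$ features, and let $t>0$. For the first $K$ generalized attacks against $f_S=P_t\Phi$, with $H_S=I$, every scalar target in $W^{2,2}(\gamma_n)$ satisfies*
$$\mathcal R(f_T)\le2t\big(\mathcal G(f_T)+\mathbb E\|\nabla^2f_T\|_F^2\big)+\mathcal L(\Phi,f_T)/t .$$

## 4 Synthetic Examples

Three explicit source models show how far these bounds can be improved. In each case the features are arbitrary and may depend on the whole source model.

**Theorem 4.1.** *Let $\mathcal D=\gamma_n$.*

*(a) Let $f_S(x)=x_1$ and $\alpha\in[0,1]$. For any $K\le n-2$ features there is a linear target with $\mathcal G(f_T)=1$, $\alpha_1^{f_S\to f_T}(x)\equiv\alpha$, and $\mathcal L(\Phi,f_T)\ge1-\alpha^2=\mathcal R(f_T)$.*

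*(b) Let $n\ge2$, and let $f_S(x)$ be the largest coordinate of $x$ minus the second largest. There is a family of targets with $|f_T|\le1$, $\mathcal G(f_T)\le2$, and $\alpha_1=\alpha_2=1$ in both directions, with the following properties. Any $K\le n/2-1$ features have loss at least $1/(768\log n)$ on some member. Any learner using at most $n/2$ exact labels, even at adaptively chosen inputs, has expected loss at least $1/(768\log n)$ on some member.*

*(c) Let $f_S(x)=(x_1,\dots,x_k)$, with its first $k$ attacks. If $j\ge1$ and $K+1<\binom{k+j}{j}$, then for any $K$ features there is a target with $\mathcal R(f_T)=0$ and $\mathcal L(\Phi,f_T)\ge\mathcal G(f_T)/j>0$.*

**Interpretation of Theorem 4.1.** Part (a) shows that the term $1-\alpha_1^2$ is optimal at every level of transfer.

Part (b) uses the margin of an $n$-class linear classifier. Taking $n=2K+2$ shows that (1) requires $K\ge\frac12e^{1/(1536\rho)}-1$, whatever constant multiplies $\mathcal R$. For fixed $k$ and $\eta$, the optimal number of features is therefore $2^{\Theta(1/\rho)}$. Taking $n=2N$ shows that the rate $1/\log N$ in Corollary 3.3 is minimax optimal over all dimensions.

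For $\rho\le1/2$ and $k\ge\rho^{-2}$, part (c) with $j=\lceil1/\rho\rceil-1$ gives $K+1\ge(k/j)^j\ge k^{1/(4\rho)}$. In this range the optimal number is $k^{\Theta(1/\rho)}$ for fixed $\eta$.

## 5 Conclusion

The strength with which an attack transfers is enough to guarantee knowledge transfer, provided the features are built from the attack directions. The guarantee is dimension-free, and its leading constant and exponential cost are optimal.

The results concern first-order attacks and use knowledge of $\mathcal D$. We give no efficient algorithm for computing the features and report no experiments. Our upper and lower bounds on $\log K$ can also differ by a factor of order $\log k$ when $k$ grows but stays below $\rho^{-2}$.

---

# Supplementary Material

**Contents Summary.** Sections A, B and C contain the proofs for Sections 2, 3 and 4. Section D contains two auxiliary lemmas.

## A Proofs in Section 2

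**Proof of Proposition 2.1.** Only points with $\nabla f_T\ne0$ contribute. At such a point put $v=\nabla f_T/\|\nabla f_T\|_2$. The integrand of $\mathcal R$ is $(1-\|\Pi v\|_2^2)\|\nabla f_T\|_2^2$.

In the first case, $\|\Pi v\|_2=\alpha_1^{f_S\to f_T}(x)$. In the second, $J=H_S^{1/2}\nabla f_S^\top$ has rank at most $m$, so $J=J\Pi$. Hence $\|Jv\|_2\le\sigma_1(J)\|\Pi v\|_2$, which gives $\alpha_1^{f_T\to f_S}(x)\le\|\Pi v\|_2$. ∎

**Proof of Proposition 2.2.** We have $\nabla f_T=3\nabla f_S$ when $x_1>0$ and $\nabla f_T=\nabla f_S$ when $x_1<0$. Thus $\alpha_1=\alpha_2=1$ and $\mathcal G(f_T)=5$. The best head is $\mathbb E[f_T\mid f_S]=2|x_1|$, whose loss is $\mathbb Ex_1^2=1$. ∎

## B Proofs in Section 3

### B.1 Proof of Theorem 3.2

Let $\psi(s)=s\log s$, with $\psi(0)=0$. For a positive semidefinite matrix $Q$, define
$$\operatorname{Ent}(Q)=\psi(\operatorname{tr}Q)-\operatorname{tr}\psi(Q).$$
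This is $\operatorname{tr}Q$ times the von Neumann entropy of $Q/\operatorname{tr}Q$. Its basic properties are collected in Lemma D.1. We need two further lemmas.

**Lemma B.1.** *Let $J=A+B$ be a matrix with $K$ rows. Let $k\ge1$, $\theta\in(0,1/5]$ and $r=\lceil2k/\theta\rceil$. Then*
$$\operatorname{Ent}(JJ^\top)\le(1+\theta)\|B\|_F^2\log(3K)+\big(\|J\|_F^2+\|A\|_*^2/k\big)\log(3r).$$

*Proof.* Let $P$ project onto the top $r$ right singular vectors of $A$, taking $P=I$ if $A$ has fewer than $r$ columns. Put $A'=A(I-P)$. Then
$$\|A'\|_F^2\le\sigma_{r+1}(A)\|A\|_*\le\|A\|_*^2/r .$$
Since $J(I-P)=B(I-P)+A'$,
$$JJ^\top\preceq JPJ^\top+(1+\theta)BB^\top+(1+1/\theta)A'A'^\top .$$
Call the three terms $X_1,X_2,X_3$. Lemma D.1(ii) and (iii), with equal weights, give
$$\operatorname{Ent}(JJ^\top)\le\sum_{i=1}^3\big(\operatorname{Ent}(X_i)+\operatorname{tr}X_i\,\log3\big).$$

The matrix $X_1$ has rank at most $r$ and trace at most $\|J\|_F^2$. The matrix $X_2$ has rank at most $K$. Lemma D.1(i) bounds their entropies.

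For $X_3$, note that $(1+1/\theta)/r\le1/k$, so $\operatorname{tr}X_3\le\|A\|_*^2/k$. The function $y\log(1/y)$ increases on $(0,1/r]$, and $\|A'\|_*\le\|A\|_*$. Lemma D.1(iv) therefore gives
$$\operatorname{Ent}(X_3)\le(1+1/\theta)\|A\|_*^2\,\frac{\log r}{r}\le\frac{\|A\|_*^2}{k}\log r .$$
Adding the three contributions proves the lemma. ∎

The second lemma is a matrix form of Han's inequality. It is a standard consequence of Lindblad's theorem that
$$\operatorname{KL}(X,Y)=\operatorname{tr}X(\log X-\log Y)$$
is jointly convex on pairs of positive definite matrices; compare Chen and Tropp (2014). Let $W$ be a standard Brownian motion in $\mathbb R^p$, with filtration $(\mathcal F_a)$.

**Lemma B.2.** *Let $b>0$. Let $G$ be a measurable map from $\mathbb R^p$ to positive semidefinite matrices, with $\mathbb E\,\psi(\operatorname{tr}G(W_b))<\infty$. Then*
$$e(a)=\mathbb E\operatorname{tr}\psi\big(\mathbb E[G(W_b)\mid\mathcal F_a]\big)$$
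*is convex on $[0,b]$.*

*Proof.* We may replace $G$ by $G+\epsilon I$ and let $\epsilon\downarrow0$ at the end, using dominated convergence. All the logarithmic terms below are then integrable.

Put $G_a(x)=\mathbb EG(x+W_{b-a})$, so that $G_a(W_a)$ is the conditional expectation in the statement. By the martingale property,
$$e(a+h)-e(a)=\mathbb E\operatorname{KL}\big(G_{a+h}(W_{a+h}),G_a(W_a)\big).$$

Suppose $a+2h\le b$, and let $W'_s=W_{h+s}-W_h$. Averaging over $W_h$ gives
$$\mathbb E[G_{s+h}(W_{s+h})\mid W']=G_s(W'_s)\qquad(s=a,\ a+h).$$
Joint convexity and conditional Jensen's inequality now yield
$$e(a+2h)-e(a+h)\ge\mathbb E\operatorname{KL}\big(G_{a+h}(W'_{a+h}),G_a(W'_a)\big)=e(a+h)-e(a).$$
So $e$ is midpoint convex. It is nondecreasing because $\operatorname{tr}\psi$ is convex. Hence it is bounded, and therefore convex. ∎

**Proof of Theorem 3.2.** Set
$$\lambda=\log K>2,\qquad\theta=\eta/5,\qquad\beta=\mathbb E\|B\|_F^2 .$$
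For $0\le a\le b\le1$, define
$$u_a(x)=\mathbb EF(x+W_{1-a}),\qquad M_a=u_a(W_a),\qquad J_a=\nabla u_a(W_a)^\top,\qquad Q_{a,b}=\mathbb E[M_bM_b^\top\mid\mathcal F_a].$$
Then $M_a=\mathbb E[F(W_1)\mid\mathcal F_a]$ and $J_a=\mathbb E[\nabla F(W_1)^\top\mid\mathcal F_a]$. In particular, $\mathbb E\|M_a\|_2^2\le1$ and $\mathbb E\|J_a\|_F^2\le\Lambda$.

*Step 1: the entropy slope.* For $X\sim N(x,tI)$, the Gaussian Poincaré and logarithmic Sobolev inequalities (Gross, 1975) state that
$$\operatorname{Var}h(X)\le t\,\mathbb E\|\nabla h(X)\|_2^2,\qquad\mathbb E\psi(h(X)^2)-\psi(\mathbb Eh(X)^2)\le2t\,\mathbb E\|\nabla h(X)\|_2^2 .$$
Conditionally on $\mathcal F_a$, apply the first to the coordinates of $u_b$ and the second to $\|u_b\|_2$. This gives
$$\mathbb E\|M_b\|_2^2-\mathbb E\|M_a\|_2^2\le(b-a)\Lambda,\tag{3}$$
$$0\le\mathbb E\psi(\|M_b\|_2^2)-\mathbb E\psi(\operatorname{tr}Q_{a,b})\le2(b-a)\Lambda,\tag{4}$$
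where the lower bound is Jensen's inequality. Taking $a=0$ in (4) verifies the hypothesis of Lemma B.2 for $G=u_bu_b^\top$.

For $a<b$, define
$$\ell(a,b)=\frac{\mathbb E\operatorname{tr}\psi(Q_{b,b})-\mathbb E\operatorname{tr}\psi(Q_{a,b})}{b-a}.$$
By Lemma B.2, $\ell(a,b)$ is nondecreasing in $a$. Since $Q_{b,b}$ has rank at most one, $\operatorname{tr}\psi(Q_{b,b})=\psi(\|M_b\|_2^2)$. Thus (4) implies
$$0\le\frac{\mathbb E\operatorname{Ent}(Q_{a,b})}{b-a}\le\ell(a,b)\le\frac{\mathbb E\operatorname{Ent}(Q_{a,b})}{b-a}+2\Lambda .\tag{5}$$

*Step 2: the slope is large.* Put $b_0=1-1/\lambda$. Conditional Jensen's inequality gives $Q_{0,b_0}\preceq I/K$. By (3), its trace $\mu$ satisfies $1-\Lambda/\lambda\le\mu\le1$.

Every eigenvalue of $Q_{0,b_0}$ is at most $1/K$, so $-\operatorname{tr}\psi(Q_{0,b_0})\ge\mu\lambda$. Also $\mathbb E\psi(\|M_{b_0}\|_2^2)\ge\mu-1$, because $\psi(s)\ge s-1$. Therefore
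$$\ell(0,b_0)\ge b_0\,\ell(0,b_0)\ge\lambda-(1-\mu)(\lambda+1)\ge\lambda-\tfrac32\Lambda .\tag{6}$$

*Step 3: comparison of two scales.* Fix $0<a<b<c\le1$, and put $t=b-a$. Conditionally on $\mathcal F_a$, expand $u_s(W_s)$ in Hermite polynomials of $W_s-W_a$. Parseval's identity gives, for all $s\in[a,1]$,
$$Q_{a,s}=\sum_{i\ge0}(s-a)^iT_i,\qquad T_i=\sum_{|\nu|=i}\frac{\partial^\nu u_a(W_a)\,\partial^\nu u_a(W_a)^\top}{\nu!}\succeq0 .$$
The matrices $T_i$ do not depend on $s$. Moreover, $T_0=M_aM_a^\top$ and $T_1=J_aJ_a^\top$. Hence
$$Q_{a,b}=T_0+tT_1+U,\qquad0\preceq U\preceq\Big(\frac t{c-a}\Big)^2Q_{a,c}.$$

We bound the entropy of each term. First, $\operatorname{Ent}(T_0)=0$. Next, Lemma D.1(i), (ii) and inequality (5) give
$$\frac{\mathbb E\operatorname{Ent}(U)}t\le\frac t{c-a}\,\ell(a,c).$$
Finally, write $J_a=\mathbb E[A(W_1)\mid\mathcal F_a]+\mathbb E[B(W_1)\mid\mathcal F_a]$. Conditional expectation does not increase the mean square of any norm. Lemma B.1, together with $(1+\theta)\beta\le2\Lambda$ and $r\le3k/\theta$, yields
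$$\mathbb E\operatorname{Ent}(T_1)\le(1+\theta)\beta\lambda+2\Lambda\log(27k/\theta).$$

For $\epsilon\in(0,1]$, combine the three terms using Lemma D.1(iii) with weights $(1,\epsilon/2,\epsilon/2)/(1+\epsilon)$. We have $\mathbb E\operatorname{tr}T_0\le1$, and $\mathbb E\operatorname{tr}(tT_1+U)\le t\Lambda$ by (3). The weights therefore add at most $\epsilon+t\Lambda\log(4/\epsilon)$ to the expected entropy. By (5),
$$\ell(a,b)\le(1+\theta)\beta\lambda+\Lambda\Big(2+2\log\frac{27k}\theta+\log\frac4\epsilon\Big)+\frac\epsilon t+\frac t{c-a}\,\ell(a,c).\tag{7}$$

*Step 4: iteration.* For $j\ge0$, let
$$b_j=1-\frac{2^{-j}}\lambda,\qquad t_j=\frac{\theta\,2^{-j-1}}\lambda,\qquad a_j=b_j-t_j,\qquad\ell_j=\ell(a_j,b_j).$$
The $a_j$ are positive and increasing, and $t_j/(b_{j+1}-a_j)\le\theta$. Apply (7) with $(a,b,c)=(a_j,b_j,b_{j+1})$ and $\epsilon=\theta^22^{-j-1}$. Since $\ell(a_j,b_{j+1})\le\ell_{j+1}$, we obtain
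$$\ell_j\le C_0+j\Lambda\log2+\theta\ell_{j+1},$$
where
$$C_0=(1+\theta)\beta\lambda+\theta\lambda+\Lambda\Big(2+2\log\frac{27k}\theta+\log\frac8{\theta^2}\Big).$$

By (5) and Lemma D.1(i), $\ell_j\le2\Lambda+\lambda/t_j$. As $\theta<1/2$, this implies $\theta^j\ell_j\to0$. Summing the recursion gives
$$(1-\theta)\ell_0\le C_0+\frac{\theta}{1-\theta}\Lambda\log2\le C_0+\tfrac12\Lambda .$$
Now use $\ell_0\ge\ell(0,b_0)$ and (6):
$$(1-2\theta)\lambda\le(1+\theta)\beta\lambda+\Lambda\Big(4+2\log\frac{27k}\theta+\log\frac8{\theta^2}\Big).$$
The last bracket is at most $4\log(120k/\eta)$, because $e^4\cdot27^2\cdot8\cdot5^4<120^4$. Divide by $(1-2\theta)\lambda$, and use $(1+\theta)/(1-2\theta)\le1+\eta$ and $4/(1-2\theta)\le7$. This proves (2). ∎

### B.2 Proof of Theorem 3.1

Let $K_0=\lceil(120k/\eta)^{7/\rho}\rceil$. On the linear space of scalar models, consider the quadratic form
$$\mathcal E(h)=L^2\big[(1+\eta)\mathcal R(h)+\rho\,\mathcal G(h)\big].$$
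Let $h_1,\dots,h_{K_0}$ be scalar models that are orthonormal in $L^2(\mathcal D)$. Put $\mathbf h=K_0^{-1/2}(h_1,\dots,h_{K_0})$ and $F=\mathbf h\circ\Gamma$. Then $\mathbb E[FF^\top]=I/K_0$.

The map $F$ is locally Lipschitz. For almost every $z$, the map $\Gamma$ is differentiable at $z$ and $\mathbf h$ is differentiable at $x=\Gamma(z)$. The chain rule gives $\nabla F(z)^\top=A(z)+B(z)$, where
$$A(z)=\nabla\mathbf h(x)^\top\,\Pi(x)\,\nabla\Gamma(z)^\top,\qquad B(z)=\nabla\mathbf h(x)^\top(I-\Pi(x))\,\nabla\Gamma(z)^\top .$$

Put $\Lambda=L^2K_0^{-1}\sum_i\mathcal G(h_i)$. The Jacobian of $\Gamma$ has operator norm at most $L$. So $\nabla F$, $A$ and $B$ each have mean squared Frobenius norm at most $\Lambda$, and $F\in W^{1,2}(\gamma_p)$. Since $A$ has rank at most $k$, we also have $\mathbb E\|A\|_*^2\le k\Lambda$. Finally, $\mathbb E\|B\|_F^2\le L^2K_0^{-1}\sum_i\mathcal R(h_i)$.

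Theorem 3.2 now gives
$$1\le\frac1{K_0}\sum_{i=1}^{K_0}\mathcal E(h_i).\tag{8}$$
By Lemma D.2, there is a subspace $\mathbb V\subset L^2(\mathcal D)$ of dimension at most $K_0-1<(120k/\eta)^{7/\rho}$ such that
$$\operatorname{dist}(h,\mathbb V)^2\le\mathcal E(h)\qquad\text{for every scalar model }h.\tag{9}$$

Let $\Phi$ list an orthonormal basis of $\mathbb V$. For a vector-valued target, use the head that projects each coordinate of $f_T$ onto $\mathbb V$. This projection commutes with multiplication by $H_T^{1/2}$. Summing (9) over the coordinates of $H_T^{1/2}f_T$ proves (1).

For a mixture $\mathcal D=\sum_j\pi_j\mathcal D_j$, construct $\mathbb V_j$ for each component and put $w_j=\pi_j\,d\mathcal D_j/d\mathcal D$. Take $\mathbb V=\sum_jw_j\mathbb V_j$. Since $w_j\ge0$ and $\sum_jw_j=1$, convexity gives, for $v_j\in\mathbb V_j$,
$$\Big\|h-\sum_jw_jv_j\Big\|_{\mathcal D}^2\le\sum_j\pi_j\|h-v_j\|_{\mathcal D_j}^2 .$$
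Both $\mathcal R$ and $\mathcal G$ are linear in the distribution, so (9) holds for the mixture. ∎

### B.3 Proofs of Corollaries 3.3 and 3.4

For Corollary 3.3, take $\rho=14\log(120k/\eta)/\log N\le1$. The space $\mathbb V$ in (9) then has an orthonormal basis $\phi_1,\dots,\phi_K$ with $K\le\sqrt N$. Output
$$\hat f=\sum_{j=1}^K\Big(\frac1N\sum_{i=1}^Ny_i\phi_j(x_i)\Big)\phi_j .$$
Each coefficient is an unbiased estimate of $\langle f_T,\phi_j\rangle_{\mathcal D}$ with variance at most $1/N$. Hence
$$\mathbb E\|\hat f-f_T\|_{\mathcal D}^2\le\operatorname{dist}(f_T,\mathbb V)^2+K/N,$$
and (9) completes the proof.

For Corollary 3.4, take $\rho=\eta/q$. If the orthonormal functions in (8) belong to $\mathbb M$, then $L^2\rho\,\mathcal G(h_i)\le\eta$ for each $i$. Thus
$$1\le\frac1{K_0}\sum_i\frac{1+\eta}{1-\eta}\,L^2\mathcal R(h_i).$$
Apply Lemma D.2 on $\mathbb M$ to the form $\frac{1+\eta}{1-\eta}L^2\mathcal R$. ∎

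### B.4 Proof of Proposition 3.5

Let $v=g\circ\Phi$ attain $\mathcal L(\Phi,f_T)$. Then $P_tv=g\circ f_S$, so $(I-\Pi)\nabla P_tv=0$. Therefore
$$\mathcal R(f_T)\le\mathcal G(f_T-P_tv)\le2\mathcal G(f_T-P_tf_T)+2\mathcal G(P_t(f_T-v)).$$
On Hermite degree $j$, the operator $P_t$ multiplies by $e^{-tj}$. The form $\mathcal G(h)$ has weight $j$ there, and $\mathcal G(h)+\mathbb E\|\nabla^2h\|_F^2$ has weight $j^2$. The claim follows from $j(1-e^{-tj})^2\le tj^2$ and $2je^{-2tj}\le1/t$. ∎

## C Proofs in Section 4

**Proof of Theorem 4.1.** Let $\mathbb V$ be the span of the features $\phi_1,\dots,\phi_K$ and the constants, so that $\dim\mathbb V\le K+1$.

*(a)* Choose a unit vector $w$ orthogonal to $e_1$ and to the $K$ vectors $\mathbb E[x\phi_j(x)]$. Set
$$f_T(x)=\alpha x_1+\sqrt{1-\alpha^2}\,\langle w,x\rangle .$$
Then $\mathcal G(f_T)=1$ and $\alpha_1(x)\equiv\alpha$. The unit-norm function $\langle w,x\rangle$ is orthogonal to $\mathbb V$ and to $x_1$. Hence $\operatorname{dist}(f_T,\mathbb V)^2\ge1-\alpha^2$.

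*(b)* For $s\in\{-1,1\}^n$, define
$$h_i(x)=\tanh\Big(\big(x_i-\max_{j\ne i}x_j\big)_+\Big),\qquad f_s=\sum_{i=1}^n\frac{3+s_i}4\,h_i .$$
At each input at most one $h_i$ is nonzero, and $\sum_ih_i=\tanh f_S$. Almost everywhere, $\|\nabla f_S\|_2^2=2$ and $\nabla f_s=c(x)\nabla f_S$ with $0<c(x)\le1$. This proves the stated bounds on the targets and shows that $\alpha_1=\alpha_2=1$.

Put $\mu=\mathbb E\tanh^2f_S$. By symmetry, $\|h_i\|_{\mathcal D}^2=\mu/n$. Gaussian integration by parts gives
$$\mathbb E\big[(\max_ix_i)\tanh f_S\big]=\sum_i\mathbb E[x_ih_i]=\sum_i\mathbb E[\partial_ih_i]=1-\mu .$$
Jensen's inequality and $\mathbb Ee^{x_i^2/4}=\sqrt2$ give $\mathbb E\max_ix_i^2\le4\log(\sqrt2\,n)\le6\log n$. By Cauchy–Schwarz, $(1-\mu)^2\le6\mu\log n$. Treating $\mu\le1/2$ and $\mu>1/2$ separately, we conclude that
$$\mu\ge\frac1{24\log n}.$$

Choose $s$ uniformly at random. The $h_i$ are orthogonal and $\dim\mathbb V\le n/2$, so
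$$\mathbb E_s\operatorname{dist}(f_s,\mathbb V)^2\ge\frac1{16}\sum_i\operatorname{dist}(h_i,\mathbb V)^2\ge\frac1{16}(n-\dim\mathbb V)\frac\mu n\ge\frac\mu{32}\ge\frac1{768\log n}.$$

For the claim about labels, note that each label depends on at most one sign $s_i$, and the queried input determines which one. After at most $n/2$ labels, at least $n/2$ signs remain independent and uniform given the learner's observations. Each contributes $\mu/(16n)$ to the conditional expected loss. The loss averaged over $s$ is again at least $\mu/32$.

*(c)* Polynomials of degree at most $j$ in $x_1,\dots,x_k$ form a space of dimension $\binom{k+j}j>\dim\mathbb V$. It contains a nonzero $f_T$ orthogonal to $\mathbb V$. Its gradient lies in the span of the attacks, so $\mathcal R(f_T)=0$. Since $f_T$ is orthogonal to the constants, its Hermite expansion gives
$$0<\mathcal G(f_T)\le j\|f_T\|_{\mathcal D}^2=j\,\mathcal L(\Phi,f_T).\qquad∎$$

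## D Auxiliary Lemmas

**Lemma D.1 (Properties of Matrix Entropy).** *The following hold for positive semidefinite matrices.*

*(i) $\operatorname{Ent}(cQ)=c\operatorname{Ent}(Q)$ for $c\ge0$, and $0\le\operatorname{Ent}(Q)\le\operatorname{tr}Q\,\log\operatorname{rank}Q$ for $Q\ne0$.*

*(ii) If $Q\preceq Q'$, then $\operatorname{Ent}(Q)\le\operatorname{Ent}(Q')$.*

*(iii) For positive weights $w_i$ summing to one,*
$$\operatorname{Ent}\Big(\sum_iQ_i\Big)\le\sum_i\operatorname{Ent}(Q_i)+\sum_i\operatorname{tr}Q_i\,\log\frac1{w_i}.$$

*(iv) For any matrix $A\ne0$, $\operatorname{Ent}(AA^\top)\le\|A\|_F^2\log\big(\|A\|_*^2/\|A\|_F^2\big)$.*

*Proof.* Part (i) is the usual bound on Shannon entropy, applied to the normalized eigenvalues.

For (ii), the derivative of $\operatorname{Ent}$ with respect to a positive eigenvalue $q_i$ is $\log(\operatorname{tr}Q/q_i)\ge0$. The ordered eigenvalues are monotone in the semidefinite order.

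For (iii), use the mixing inequality for von Neumann entropy (Nielsen and Chuang, 2000, Theorem 11.10). For trace-one matrices $X_i\succeq0$ and probabilities $p_i$, it states that
$$\operatorname{Ent}\Big(\sum_ip_iX_i\Big)\le\sum_ip_i\operatorname{Ent}(X_i)-\sum_ip_i\log p_i .$$
Take $p_i$ proportional to $\operatorname{tr}Q_i$, use $-\sum_ip_i\log p_i\le-\sum_ip_i\log w_i$, and rescale.

For (iv), put $p_i=\sigma_i(A)^2/\|A\|_F^2$. Concavity of the logarithm gives $\sum_ip_i\log(1/p_i)\le2\log\sum_i\sqrt{p_i}$. ∎

**Lemma D.2 (Spectral Construction of the Features).** *Let $\mathbb M$ be a linear space of square-integrable functions, and let $\mathcal E$ be a finite nonnegative quadratic form on $\mathbb M$. Suppose that $\sum_{i=1}^K\mathcal E(h_i)\ge K$ whenever $h_1,\dots,h_K\in\mathbb M$ are orthonormal in $L^2(\mathcal D)$. Then there is a subspace $\mathbb V\subset L^2(\mathcal D)$ with $\dim\mathbb V<K$ such that $\operatorname{dist}(h,\mathbb V)^2\le\mathcal E(h)$ for all $h\in\mathbb M$.*

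*Proof.* Let $\mathbb H$ be the Hilbert space obtained from the squared seminorm $\|h\|_{\mathcal D}^2+\mathcal E(h)$ by removing null vectors and completing. The natural map $\iota:\mathbb H\to L^2(\mathcal D)$ is a contraction; it need not be injective. Put $S=\iota^*\iota$, so that $0\preceq S\preceq I$. For $h\in\mathbb M$,
$$\|h\|_{\mathcal D}^2=\langle h,Sh\rangle_{\mathbb H},\qquad\mathcal E(h)=\langle h,(I-S)h\rangle_{\mathbb H}.$$
Let $P$ be the spectral projection of $S$ for the interval $(1/2,1]$.

Suppose the range of $P$ contains $K$ independent vectors $h_i$. Then the matrix with entries $\langle h_i,(2S-I)h_j\rangle_{\mathbb H}$ is positive definite. By density, it remains so when the $h_i$ are replaced by nearby elements of $\mathbb M$. Every nontrivial combination $h$ of these elements satisfies $\mathcal E(h)<\|h\|_{\mathcal D}^2$. Orthonormalizing them in $L^2(\mathcal D)$ contradicts the hypothesis.

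Hence $\mathbb V=\iota(P\mathbb H)$ has dimension less than $K$. Since $s\,\mathbf 1_{\{s\le1/2\}}\le1-s$ on $[0,1]$, every $h\in\mathbb M$ satisfies
$$\operatorname{dist}(h,\mathbb V)^2\le\|\iota(I-P)h\|_{\mathcal D}^2=\langle h,S(I-P)h\rangle_{\mathbb H}\le\langle h,(I-S)h\rangle_{\mathbb H}=\mathcal E(h).\qquad∎$$
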